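# Privacy, Feasibility, and Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly differentially private algorithms can target scarce aid almost as well as non-private ones, provided that they may occasionally exceed their budget. We determine what pure joint privacy permits in a large population when constraints must hold with certainty. Our main theorem covers arbitrary finite sets of private types and actions, and every closed constraint on their joint frequencies. It states that an allocation is implementable exactly when the administrator wins an explicit deterministic game, in which privacy pays for changes in entropy.

Two consequences follow. If supplies must be used up, even approximately, then joint privacy permits only the lotteries that local privacy permits. If the budget is only a cap, then the best individual-level mechanism beats unit-level allocation by order $\sqrt\varepsilon$ per person as $\varepsilon\to0$. We find the exact constant, which is an index of inequality within the marginal unit. Billboard mechanisms gain only $O(\varepsilon)$.

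## 1 Introduction

A program that distributes housing, school places, or cash must decide how finely to target them. Individual-level allocation (ILA) uses each person's circumstances. Unit-level allocation (ULA) ranks groups, such as districts, and treats the members of a group alike. Jacobsen and Kohli [1] ask how privacy should affect this choice. Under joint concentrated differential privacy, they find that its cost is asymptotically negligible for both strategies.

Their private ULA algorithm always respects its budget, whereas their private ILA algorithm does so with high probability. The difference matters when the resource cannot be overdrawn. Cutting back an infeasible allocation makes one person's outcome depend on other people's data, which can invalidate a pure privacy guarantee. The same issue arises in private matching and packing. This raises a general question: *which allocations remain possible when neither privacy nor feasibility may fail?*

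We answer this question for large populations. In Section 3, we introduce a game in which an auditor repeatedly changes the types of some people and the administrator reassigns their actions. A policy is implementable if and only if each allocation it prescribes is a winning position. No convexity or monotonicity is required of the constraint, and it may involve the private types themselves.

We then apply the theorem. Section 4 solves the game at every privacy level for markets in which supplies must be used up. Section 5 returns to ILA and ULA, with a budget proportional to the population. For any finitely supported distribution of treatment effects, the best mechanism improves on ULA by
$$\sqrt{2\varepsilon\kappa(1-\kappa)}\;\Gamma+o(\sqrt\varepsilon)$$
per member of the marginal unit. Here $\kappa$ is the fraction of that unit that ULA treats, and $\Gamma$ is an explicit measure of inequality within it. Under hard constraints, the privacy parameter therefore sets the value of individual data.

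## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 (Pure joint differential privacy [3]).** A mechanism that gives each person an output is $\varepsilon$-JDP if changing one person's data changes the probability of any event about everyone else's outputs by a factor of at most $e^\varepsilon$.

Changing people one at a time gives *group privacy*: if two inputs differ on a set $G$, then the probability of any event about the outputs outside $G$ changes by a factor of at most $e^{\varepsilon|G|}$.

A *billboard mechanism* [4] publishes an $\varepsilon$-differentially private message. Each person's output is then a function of that message and their own data. Every such mechanism is $\varepsilon$-JDP.

### 2.2 Related Work

#### 2.2.1 Targeting and Private Allocation

The comparison of ILA with ULA is due to Shirali, Abebe, and Hardt [2]. Its private version [1] is our starting point. Algorithms for jointly private matching, convex programming, packing, and online allocation [4, 5, 6, 7] use the billboard model and guarantee feasibility approximately or with high probability.

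The closest results on certain feasibility are negative. Muñoz Medina et al. [8] show that an always feasible, purely private published solution must be feasible for every database. Dinitz et al. [9, Proposition 7] prove a related obstruction for billboard protocols that match vertices in graphs. Neither result covers general JDP mechanisms. Kannan et al. [10] rule out efficient, individually rational barter under JDP. We know of no earlier characterization of what JDP allows under general hard constraints.

#### 2.2.2 Techniques

Our characterization plays a role similar to that of Border's theorem [11] for auctions. The game is a continuous instance of an energy game [12], and its necessity follows from group privacy and the method of types [16]. Hiding a person among a random number of dummies is a familiar device [13]. We use it to turn a guarantee for large groups into a pure guarantee for individuals. The clipping in Section 5 resembles Huber's least favorable distributions [14], which also arise in private testing [15].

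### 2.3 Our Basic Model

There are $M$ public units of $N$ people each. A member of unit $j$ has a private *type* in a finite set $T_j$, and $T$ is the disjoint union of these sets. Each person receives an *action* from a finite set $A$. We fix $M,T,A$ and $\varepsilon>0$, and let $N\to\infty$.

An outcome is summarized by its *table* $\pi\in\mathbb R_+^{T\times A}$, where $N\pi_{ta}$ people have type $t$ and action $a$. For a nonnegative vector $v$, write $|v|$ for its sum and $\bar v=v/|v|$. The row $\pi_t$ has mass $|\pi_t|$ and *lottery* $\bar\pi_t$. The *profile* $(|\pi_t|)_{t\in T}$ sums to one within each unit. We allow real-valued tables and profiles.

A *hard constraint* is any closed set $K$ of tables. Examples include budgets, supplies of several goods, packing constraints with private demands, and limits on exclusion error.

**Definition 2 (Implementability).** A sequence of mechanisms indexed by $N$ is *admissible* if it is $(\varepsilon+o(1))$-JDP and its table lies within $o(1)$ of $K$ with probability one, uniformly over inputs.

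- A *policy* is a continuous map $\Phi$ that sends each profile $\mu$ to a table with profile $\mu$. It is *implementable* if, for some admissible sequence, the expected distance from the realized table to $\Phi(\text{input profile})$ tends to zero uniformly over inputs.
- A table $\pi$ with strictly positive profile $\mu$ is *implementable* if, for some admissible sequence, the realized table tends to $\pi$ in probability when types are drawn independently from $\mu$ within each unit.

Section 5 removes both $o(1)$ allowances for aid allocation.

## 3 Private Allocation under Arbitrary Hard Constraints

### 3.1 The Relabeling Game

For $v,v'\in\mathbb R_+^A$, define
$$H(v)=\sum_a v_a\log\frac{|v|}{v_a},\qquad \mathrm{JS}(v,v')=H(v+v')-H(v)-H(v').$$
The second quantity is a weighted Jensen–Shannon divergence. It equals $|v|\,\mathrm{KL}(\bar v\|\overline{v+v'})+|v'|\,\mathrm{KL}(\bar v'\|\overline{v+v'})$.

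**Definition 3 (Relabeling game).** A *position* is a table $\pi$ together with a *credit* $b$. Each round has three steps.

1. The auditor chooses distinct types $t,t'$ in one unit and a *challenge* $\gamma$ with $0\le\gamma\le\pi_t$.
2. The administrator chooses a *response* $\gamma'\ge0$ with $|\gamma'|=|\gamma|$.
3. Row $t$ becomes $\pi_t-\gamma$, row $t'$ becomes $\pi_{t'}+\gamma'$, and the credit becomes
$$b'=b+\varepsilon|\gamma|+\mathrm{JS}(\pi_t-\gamma,\gamma)-\mathrm{JS}(\pi_{t'},\gamma').\tag{1}$$

A position is *winning* if, starting there, the administrator can keep the table in $K$ and the credit nonnegative forever. A table $\pi$ is *winning* if $(\pi,0)$ is.

The administrator earns $\varepsilon$ for each relabeled person, and earns more when the auditor picks an unrepresentative group. It pays for treating newcomers differently from the row they join. A credit of $b$ corresponds to an outcome whose probability is at least about $e^{-bN}$.

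**Theorem 4 (Characterization).** *Let $K$ be any hard constraint.*

*(a) A policy $\Phi$ is implementable if and only if $\Phi(\mu)$ is winning for every profile $\mu$.*

*(b) An admissible sequence exists if and only if every profile has a winning table. In that case, a table with strictly positive profile $\mu$ is implementable if and only if it is winning. For types drawn independently from $\mu$, the best limiting expectation of a continuous objective is its supremum over winning tables with profile $\mu$.*

Part (a) shows that implementability is a pointwise condition. Although privacy ties together a mechanism's behavior on all inputs, a continuous policy never has to sacrifice one population to serve another.

### 3.2 The Mechanism

Call a mechanism *symmetric* if it commutes with permutations of the people in each unit. Call it *$\Delta$-coarsely private* if the following holds for every set $G$ of people who share a type. Switching all of $G$ to one other type changes the probability of any event about the outputs outside $G$ by a factor of at most $e^{\varepsilon|G|+\Delta}$.

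When $\Delta$ is large, this gives an individual no useful protection. It is, however, the guarantee that a winning strategy supplies.

**Lemma 5 (Coarse mechanisms).** *Consider $n$ people per unit, and let $1\le B\le n$. For each vector $c$ of type counts, let $z(c)$ be a winning table whose profile is within $\ell_1$ distance $B/n$ of $c/n$. There is a symmetric, $O(B\log n)$-coarsely private mechanism whose table is always within $O(B/n)$ of $K$. With probability at least $1-1/n$, its table is within $O(B/n)$ of $z(c)$.*

Algorithm 1 converts coarse privacy into joint privacy with almost no increase in $\varepsilon$.

> **Algorithm 1: Padding**
>
> **Input:** The types of the real population; $\zeta>0$; an integer vector $d^\circ\in\mathbb Z_+^T$ summing to $D$ in each unit; a symmetric mechanism $\mathcal Q$ for $N+D$ people per unit.
>
> 1. Among vectors $d\in\mathbb Z_+^T$ summing to $D$ in each unit, sample one with probability $w(d)\propto\exp(-(\varepsilon+\zeta)\|d-d^\circ\|_1/2)$.
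> 2. Add $d_t$ dummy people of each type $t$, and run $\mathcal Q$.
> 3. **Return** the actions of the real people.

**Lemma 6 (Coarse privacy suffices).** *Suppose that $\mathcal Q$ is $\Delta$-coarsely private and $\min_t d_t^\circ\ge|T|L$ for an integer $L\ge1$. Then Algorithm 1 is $(\varepsilon+\zeta+|T|e^{\Delta-\zeta L})$-JDP.*

## 4 Private Allocation when Supplies Must Be Used Up

Suppose that every seat must be filled, or that the whole budget must be spent. Formally, let $K=\{\pi:\sum_t\pi_t=v\}$ for a supply vector $v\in\mathbb R_+^A$ with $|v|=M$.

If the totals were exact, each person's action could be inferred from everyone else's. Definition 2 allows a slack of $o(N)$, which prevents this inference. The game shows that the slack does not help.

**Theorem 7.** *A table $\pi\in K$ with strictly positive profile is implementable if and only if*
$$\bar\pi_{ta}\le e^\varepsilon\,\bar\pi_{t'a}$$
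*for every action $a$ and all types $t,t'$ in the same unit.*

These are exactly the inequalities that define local differential privacy for the channel from a person's type to their action.

## 5 Private Allocation when the Budget Is a Cap

Now let $A=\{0,1\}$, where action 1 is aid. A person's type is their treatment effect $\tau\in[0,1]$. Effects in unit $j$ are independent draws from a known, finitely supported distribution with mean $\bar\tau_j$, and $\bar\tau_1>\dots>\bar\tau_M$.

The budget is $k=\lfloor(j_*-1+\kappa)N\rfloor$, with $0<\kappa<1$. ULA treats the first $j_*-1$ units and a random $\kappa$ fraction of the *marginal unit* $j_*$. Its expected value is $NU+O(1)$, where
$$U=\sum_{j<j_*}\bar\tau_j+\kappa\bar\tau_{j_*}.$$

### 5.1 The Role of Inequality

Let $\tau$ be the effect of a random member of the marginal unit. We assume it is not constant, and write $\bar\tau$ for its mean. Let $m_*=\mathbb E(\tau/\bar\tau-1)_+$, which is its Hoover index. For $0<m\le m_*$, define $u(m)$ and $l(m)$ by
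$$\mathbb E\Big(\frac{\tau}{u(m)}-1\Big)_+=m,\qquad l(m)=\inf\Big\{l>0:\mathbb E\Big(1-\frac\tau l\Big)_+\ge m\Big\}.$$
Then $l(m)\le\bar\tau\le u(m)$. Our index is
$$\Gamma=\int_0^{m_*}\sqrt{u(m)^2-l(m)^2}\;dm>0 .$$

### 5.2 ILA versus ULA

Let $\mathrm{Val}_N(\varepsilon)$ be the largest expected total treatment effect of an $\varepsilon$-JDP mechanism that never aids more than $k$ people. The mechanism observes every effect at no cost.

**Theorem 8 (The value of individual data).** *As $\varepsilon\to0$, both $\liminf_N\mathrm{Val}_N(\varepsilon)/N$ and $\limsup_N\mathrm{Val}_N(\varepsilon)/N$ equal*
$$U+\sqrt{2\varepsilon\kappa(1-\kappa)}\;\Gamma+o(\sqrt\varepsilon).$$

The auditor's best strategy gradually relabels people with small effects as people with large effects. It stops when each type's mass is proportional to its weight in the original objective. At that point, the budget constraint bounds the objective directly.

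The usual way of achieving joint privacy cannot attain this gain.

**Lemma 9.** *A billboard mechanism that never aids more than $k$ people has expected value at most $e^\varepsilon NU$.*

### 5.3 Asymptotic Regimes

The advantage of ILA over ULA, per person, falls into three regimes.

- **The budget may rarely be exceeded.** ILA keeps its full non-private advantage, as shown in [1] under concentrated privacy.
- **The budget is a hard cap.** Under pure privacy the advantage is $\Theta(\sqrt\varepsilon)$, and attaining it requires leaving the billboard model.
- **The budget must also be spent.** By Theorem 7, aid rates within a unit differ by at most $1-e^{-\varepsilon}$. The advantage is $O(\varepsilon)$.

## 6 Discussion

### 6.1 On Our Modeling Choices

Our results concern pure privacy, finitely many types, and a fixed number of large units. We do not claim that the mechanisms are practical at moderate population sizes. An administrator who accepts a small probability of failure can do much better by using [1]. Our theorems measure the cost of eliminating that probability.

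### 6.2 Conclusion and Future Work

In large populations, repeated and adaptive use of group privacy is the only obstruction to jointly private allocation under hard constraints. Theorem 4 applies at every $\varepsilon$, but for a budget cap we have evaluated the game only as $\varepsilon\to0$. A closed form for arbitrary effect distributions at fixed $\varepsilon$ remains open. It would also be useful to add the costs of measurement and prediction studied in [1].

# Appendices

## A Useful Technical Results

The function $H$ is concave and homogeneous, hence superadditive. Write $H(\pi)=\sum_tH(\pi_t)$. Rule (1) is equivalent to
$$b'+H(\pi')-H(\gamma')=b+H(\pi)-H(\gamma)+\varepsilon|\gamma|.\tag{2}$$
For fixed reference lotteries $\rho=(\rho_t)$, let
$$I_\rho(\pi)=\sum_t|\pi_t|\,\mathrm{KL}(\bar\pi_t\|\rho_t)=-H(\pi)-\sum_{t,a}\pi_{ta}\log\rho_{ta}.$$
By (2), one round changes $b-I_\rho$ by
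$$|\gamma|\big(\varepsilon+\mathrm{KL}(\bar\gamma\|\rho_t)-\mathrm{KL}(\bar\gamma'\|\rho_{t'})\big).\tag{3}$$

A set of positions in $K\times[0,\infty)$ is *invariant* if every challenge at a position in the set has a response that stays in the set. The winning positions form the largest invariant set.

We use three standard facts.

- **Counting [16, Ch. 11].** If $v$ is an integer vector with $|v|\le n$, there are $e^{H(v)+O(\log n)}$ sequences with histogram $v$. Moving $v$ by $O(B)$, where $B\ge1$, changes $H(v)$ by $O(B\log n)$.
- **Minimax [17, §37].** A finite convex–concave function on a product of Euclidean spaces has a saddle point if it tends to $+\infty$ at infinity in the convex variable and to $-\infty$ at infinity in the concave variable.
- **Convexity [18, Ch. I, §10].** A continuous function $g$ on an open interval is convex if $\limsup_{h\to0}(g(t+h)+g(t-h)-2g(t))/h^2\ge0$ at every $t$.

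## B Missing Proofs from Section 3

### B.1 Proof of Lemma 5

Call a nonnegative integer matrix $\tilde X$ a *rounding* of a table $z$ if $\tilde X\le\lceil nz\rceil$ entrywise and $|\tilde X_t|=\lfloor n|z_t|\rfloor$ for all $t$. Roundings exist and lie within $O(1)$ of $nz$.

For a count matrix $X$, let $\beta(X)\in[0,\infty]$ be the infimum of $b$ over winning positions $(z,b)$ such that $z$ has a rounding $\tilde X$ with $\|X-\tilde X\|_1\le B+|T|$.

**Claim.** Let $\beta(X)<\infty$, let $t,t'$ share a unit, and let $0\le Y\le X_t$ be an integer vector. There is an integer vector $Y'\ge0$ with $|Y'|=|Y|$ such that the matrix $X'$, obtained by subtracting $Y$ from row $t$ and adding $Y'$ to row $t'$, satisfies
$$n\beta(X')+H(X')-H(Y')\le n\beta(X)+H(X)-H(Y)+\varepsilon|Y|+O(B\log n).\tag{4}$$

To prove this, take $(z,b)$ and $\tilde X$ as in the definition, with $b\le\beta(X)+1/n$. Put $\tilde Y=\min(Y,\tilde X_t)$ entrywise.

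The vector $\min(\tilde X_t-\tilde Y,nz_t)$ has ceiling $\tilde X_t-\tilde Y$ and mass at most $n|z_t|-|\tilde Y|$. Increase it to that mass while keeping it below $nz_t$, and write the result as $n(z_t-\gamma)$. Then $\gamma$ is a challenge at $z$ with $n|\gamma|=|\tilde Y|$. Let $\gamma'$ be a response that leads to a winning position $(z',b')$.

Since $\tilde X_{t'}\le\lceil nz'_{t'}\rceil$, we can add an integer vector $\tilde Y'\ge0$ of mass $|\tilde Y|$ to $\tilde X_{t'}$ without exceeding $\lceil nz'_{t'}\rceil$. Together with the removal of $\tilde Y$ from row $t$, this gives a rounding $\tilde X'$ of $z'$.

Set $Y'=\tilde Y'+Y-\tilde Y$. The $\ell_1$ distance between the two count matrices falls by $|Y-\tilde Y|$ in row $t$, and rises by at most that much in row $t'$. Hence $\beta(X')\le b'$. Finally, $X,X',Y,Y'$ lie within $O(B)$ of $nz,nz',n\gamma,n\gamma'$ respectively, so (2) gives (4).

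**The mechanism.** For each $c$, adjust a rounding of $z(c)$ by at most $B+|T|$ to obtain a matrix $X^c$ with row sums $c$. Then $\beta(X^c)=0$.

On an input with counts $c$, select $X^c$ with probability $1-1/n$. Otherwise select a matrix $X$ with row sums $c$, with probability proportional to $e^{-n\beta(X)}$. Output a uniformly random assignment with the selected count matrix. Symmetry and the two distance guarantees are immediate.

The normalizing constant lies between $1$ and $n^{O(1)}$. Each assignment with count matrix $X$ therefore has probability $e^{-n\beta(X)-H(X)+O(\log n)}$.

Fix a set $G$ of people of type $t$, and fix the outputs outside $G$. Their probability is a sum over the $n^{O(1)}$ possible histograms $Y$ of the actions in $G$, with terms $e^{H(Y)-n\beta(X)-H(X)+O(\log n)}$. By (4), each term is at most $e^{\varepsilon|G|+O(B\log n)}$ times some term of the corresponding sum after $G$ is switched to type $t'$. This proves coarse privacy. ∎

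### B.2 Proof of Lemma 6

Put $\varepsilon'=\varepsilon+\zeta$, and suppose that person $i$ changes from type $t$ to type $t'$. Let $c$ count the types of the dummies together with $i$. By symmetry, the law $R_c$ of the other real people's outputs depends only on $c$. We must compare
$$\sum_cw(c-e_t)R_c\qquad\text{with}\qquad\sum_cw(c-e_{t'})R_c,$$
where $e_t$ is a coordinate vector and $w$ vanishes off its support.

If $c_{t'}\ge1$, then $w(c-e_t)\le e^{\varepsilon'}w(c-e_{t'})$.

Suppose instead that $c_{t'}=0$ and $d=c-e_t\ge0$. Since $d_{t'}=0$ and $d^\circ_{t'}\ge|T|L$, some type $s$ in the same unit has $d_s\ge d_s^\circ+L$. Let $c^*=c-Le_s+Le_{t'}$. Switching $L$ dummies gives $R_c\le e^{\varepsilon L+\Delta}R_{c^*}$. Moreover,
$$w(c-e_t)=e^{-\varepsilon'L}w(c^*-e_t)\le e^{\varepsilon'-\varepsilon'L}w(c^*-e_{t'}).$$
Each $c^*$ arises from at most $|T|$ vectors $c$. The first sum is therefore at most $e^{\varepsilon'}(1+|T|e^{\Delta-\zeta L})$ times the second. ∎

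### B.3 Proof of Theorem 4

**Necessity.** Take an admissible sequence and symmetrize it with a uniformly random permutation within each unit. This preserves admissibility, uniform convergence to a policy, and the law of the table under independent types. Let $m_N(\pi)$ be the probability of table $\pi$ on an input that has the profile of $\pi$.

Let $\mathcal S$ contain every $(\pi,b)$ for which, along some subsequence, there are tables $\pi^N\to\pi$ with $m_N(\pi^N)\ge e^{-bN-o(N)}$. Such positions have $\pi\in K$ and $b\ge0$. We show that $\mathcal S$ is invariant.

Given a challenge $\gamma$, choose $\gamma^N\le\pi_t^N$ with $N\gamma^N$ integral and $\gamma^N\to\gamma$. Fix an input and an assignment with table $\pi^N$. Choose a set $G$ of type-$t$ people whose actions have histogram $N\gamma^N$. By permuting actions within $G$, the specified outputs outside $G$ have probability at least
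$$\exp\big(N[H(\gamma)-H(\pi)-b]-o(N)\big).$$
After $G$ is switched to type $t'$, their probability is
$$\sum_{\gamma'}m_N(\pi')\exp\big(N[H(\gamma')-H(\pi')]+O(\log N)\big),$$
where $N\gamma'$ ranges over histograms of actions in $G$ and $\pi'$ is the resulting table.

Apply group privacy, select the largest of these polynomially many terms, and pass to a subsequence on which $\gamma'$ converges. We obtain $m_N(\pi')\ge e^{-b'N-o(N)}$, with $b'$ given by (2). Thus $\mathcal S$ is invariant.

Now run the mechanisms on any sequence of possibly random inputs. Let $\pi$ lie in the support of a subsequential limit of the law of the table. Every neighborhood of $\pi$ eventually contains a table of probability at least $N^{-O(1)}$. By a diagonal argument, $(\pi,0)\in\mathcal S$, so $\pi$ is winning. This proves every "only if" statement and the upper bound on objectives.

**Sufficiency.** Set
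$$D=\lceil N^{9/10}\rceil,\quad L=\lceil N^{4/5}\rceil,\quad B=N^{2/3},\quad\zeta=N^{-1/10},\quad n=N+D.$$
Choose $d^\circ$ within $O(1)$ of $D\mu$. In part (a), any fixed strictly positive $\mu$ will do.

For part (a), put $z(c)=\Phi(c/n)$. For part (b), let $\pi$ be the desired winning table. Put $z(c)=\pi$ when $\|c-n\mu\|_1\le B$, and otherwise use any winning table with profile $c/n$.

Run Algorithm 1 with the mechanism of Lemma 5. Since $B\log N=o(\zeta L)$, Lemma 6 shows that the result is $(\varepsilon+o(1))$-JDP. Removing the dummies changes the table by $O(D/N)$, so the sequence is admissible.

Part (a) follows from the uniform continuity of $\Phi$. In part (b), $d-d^\circ$ is bounded in probability, so the padded counts are $n\mu+O(\sqrt N)$ in probability. Hence $z(c)=\pi$ with probability tending to one. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Theorem 7

The only response that stays in $K$ is $\gamma'=\gamma$. If $\pi_{ta}>0$, the challenge $\gamma=he_a$ leaves credit
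$$h\big(\varepsilon-\log\bar\pi_{ta}+\log\bar\pi_{t'a}\big)+o(h)\qquad(h\to0).$$
If $\pi_{t'a}=0$, the credit divided by $h$ tends to $-\infty$ instead. A winning table must therefore satisfy the stated inequalities.

Conversely, suppose that they hold, and set $\rho_t=\bar\pi_t$. These lotteries have a common support within each unit, and copying a challenge never leaves that support. By (3), copying changes $b-I_\rho$ by
$$\sum_a\gamma_a(\varepsilon+\log\rho_{t'a}-\log\rho_{ta})\ge0.$$
Hence $b\ge I_\rho\ge0$ forever.

The same argument with $\rho_t=v/M$ gives a winning table for every profile. Theorem 4(b) completes the proof. ∎

## D Missing Proofs from Section 5

We describe a table by its profile $x$ and its aid rates $r_t=\bar\pi_{t1}$, and write $\mathrm{KL}$ for the divergence between Bernoulli laws. Let $\mu$ be the profile of the marginal unit. Set
$$p_t^*=\mu_t\tau_t,\qquad\theta=\sqrt{\varepsilon\kappa(1-\kappa)/2},\qquad Q(x,p)=\sum_{t:p_t\ne0}\frac{p_t^2}{x_t}.$$
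The gain claimed in Theorem 8 is $2\theta\Gamma$. For bounded $z,z'$, Taylor's theorem gives
$$\mathrm{KL}(\kappa+\theta z\,\|\,\kappa+\theta z')=(1+o(1))\,\varepsilon(z-z')^2/4\qquad(\varepsilon\to0).\tag{5}$$
Giving no aid is winning at every profile, so Theorem 4(b) applies.

### D.1 A Path of Profiles

Define $x^0=\mu$. For $0<m\le m_*$, define
$$x_t^m=\frac{p_t^*}{\mathrm{clip}(\tau_t;l(m),u(m))}\quad(\tau_t>0),\qquad x_t^m=(\mu_t-m)_+\quad(\tau_t=0).$$
Each coordinate is continuous and monotone in $m$. By the definitions of $u$ and $l$, total mass $m$ has moved from shrinking types to growing types. The path ends at $x^{m_*}=p^*/\bar\tau$.

At each moment, the types that are growing have $p_t^*/x_t^m=u(m)$, and those that are shrinking have $p_t^*/x_t^m=l(m)$. With $\varphi=u^2-l^2$, it follows that
$$Q(x^m,p^*)=\bar\tau^2+\int_m^{m_*}\varphi.\tag{6}$$
The function $\varphi$ is nonincreasing, and positive on $(0,m_*)$.

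### D.2 Proof of Theorem 8: Upper Bound

By Theorem 4(b), it suffices to bound the value of a winning table with the given profile. We may assume this value is at least $U$. Let $\hat r_j$ be the largest aid rate in unit $j$, and put $e_j=|\hat r_j-\mathbb 1[j<j_*]|$ for $j\ne j_*$.

**Collapsing a unit.** The auditor can move every other row of unit $j$, whole, into a row with rate $\hat r_j$. This earns the administrator at most $\varepsilon$. If the final rate is $f_j$, the costs in (1) telescope to at least the receiving row's original mass times $\mathrm{KL}(\hat r_j\|f_j)$.

We have $\mathrm{KL}(a\|a')\ge(a-a')^2/(2a(1-a)+2|a-a'|)$. So if the credit was $O(\varepsilon)$ beforehand, then
$$|\hat r_j-f_j|=O\Big(\sqrt{\varepsilon\hat r_j(1-\hat r_j)}+\varepsilon\Big).\tag{7}$$

Collapsing all units shows that $E:=\sum_j\hat r_j-(j_*-1+\kappa)$ is at most $O(\sqrt\varepsilon)$. The value of the table is at most
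$$U+\bar\tau E-\sum_{j\ne j_*}|\bar\tau_j-\bar\tau|e_j-\sum_{t\in T_{j_*}}p_t^*(\hat r_{j_*}-r_t).$$
Since the value is at least $U$, the quantities $|E|$, $e_j$, and $p_t^*(\hat r_{j_*}-r_t)$ are all $O(\sqrt\varepsilon)$. Thus every type in the marginal unit with $\tau_t>0$ has $r_t=\kappa+\theta z_t$ with $z_t=O(1)$.

**Following the path.** Restart the game. Fix an integer $n$ and divide $[0,m_*]$ into $n$ equal intervals. Let $\varphi_i$ be the average of $\varphi$ on interval $i$, and let $\sigma_i=\varphi_i^{-1/2}$. This sequence is nondecreasing.

In stage $i$, the auditor takes the marginal unit from the start of that interval to its end. It uses a fixed finite list of rounds, each from a shrinking type $t$ to a growing type $t'$, with total mass $m_*/n$.

Consider a round from profile $x$ to profile $x'$. For a type with positive effect, put $c_t=|1/x_t-1/x'_t|$. By (5), a bounded change $\Delta z_t$ in that row corresponds to a JS term equal to
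$$\varepsilon(\Delta z_t)^2/(4c_t)+o(\varepsilon).$$
If $\tau_t>0$, the auditor chooses the challenge so that $\Delta z_t=2\sigma_ip_t^*c_t$, which is legal for small $\varepsilon$. If $\tau_t=0$, it uses a challenge proportional to $\pi_t$, whose JS term is zero.

Inductively, the credit stays $O(\varepsilon)$. Pinsker's inequality then forces every response to have $\Delta z_{t'}=O(1)$, so the expansion remains valid in all rounds.

Let $W=\sum_{\tau_t>0}p_t^*z_t$. Completing the square in $\Delta z_{t'}$ gives
$$\frac{\Delta b}{\varepsilon}-\sigma_i\Delta W\le|\gamma|+\sigma_i^2\big(Q(x,p^*)-Q(x',p^*)\big)+o(1).$$
Divide by $\sigma_i$ and sum over rounds. The sum of $\Delta b/\sigma_i$ is nonnegative by summation by parts, because $b$ starts at zero and stays nonnegative while $1/\sigma_i$ is nonincreasing. By (6),
$$W_{\rm start}-W_{\rm end}\le2\Gamma_n+o(1),\qquad\Gamma_n=\frac{m_*}n\sum_i\sqrt{\varphi_i}.$$
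The final profile is $p^*/\bar\tau$. If $f_{j_*}$ is the unit's final aid mass, its initial value was therefore at most $\bar\tau f_{j_*}+2\theta\Gamma_n+o(\theta)$.

Now collapse the other units. Feasibility gives $\sum_jf_j\le j_*-1+\kappa$, so the value of the initial table is at most
$$U+2\theta\Gamma_n+o(\theta)+\sum_{j\ne j_*}\big[\bar\tau(\hat r_j-f_j)-|\bar\tau_j-\bar\tau|e_j\big].$$
By (7), $\hat r_j-f_j=O(\sqrt{\varepsilon e_j}+\varepsilon)$, so each bracket is at most $O(\varepsilon)$. Let $\varepsilon\to0$ and then $n\to\infty$, noting that $\Gamma_n\to\Gamma$. ∎

### D.3 Proof of Theorem 8: Lower Bound

We treat all other units as ULA does and work only in the marginal unit. We construct a convex function, use it to solve a quadratic version of the game, and transfer that solution to the actual game.

#### D.3.1 A Convex Function

For a strictly positive profile $x$ and $p\ge0$, write $S=|p|$ and define
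$$V_\eta(x,p)=\max\Big\{2\langle a,p\rangle-\sum_tx_ta_t^2\;:\;a\ge0,\ \max_ta_t^2-\min_ta_t^2\le\eta\Big\}-S^2.$$
With $d\omega(\eta)=\frac12\eta^{-3/2}d\eta$, let $J(x,p)=\int_0^1V_\eta(x,p)\,d\omega(\eta)$.

**Lemma 10.**

*(a) We have $0\le J\le1$. The function $J$ is 1-Lipschitz in $x$ for total variation, and its slopes in each $p_t$ lie in $[-4,\,4/\sqrt{\min x}]$.*

*(b) The function $p\mapsto Q(x,p)-S^2+J(x,p)$ is convex on $\mathbb R_+^T$.*

*(c) There is a vector $z^*$ with $\langle p^*,z^*\rangle\ge2\Gamma$ and $\langle\mu,z^*\rangle\le0$, such that $Q(\mu,p)-S^2+J(\mu,p)\ge\langle p,z^*\rangle$ for all $p\ge0$.*

*Proof.* (a) Taking $a\equiv S$ gives $V_\eta\ge0$. The maximized expression is at most $Q(x,p)$. It is also at most $2S\max a-\max a^2+\eta\le S^2+\eta$. Hence
$$0\le V_\eta\le\min(\eta,\,Q-S^2).\tag{8}$$
The constraint on $a$ makes $V_\eta$ $\eta$-Lipschitz in $x$. Since $\int_0^1\eta\,d\omega=1$, the first two assertions follow.

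For $p>0$, the problem is strictly concave in the variables $a_t^2$. Its maximizer is unique, and $\partial_{p_t}V_\eta=2(a_t-S)$. Adding a common constant to all $a_t^2$ preserves the bound on their range and changes the objective at rate $\sum_tp_t/a_t-1$. Optimality therefore forces $\min a\le S\le\max a$, and so $|a_t-S|\le\eta/S$.

Truncating $a$ shows that $0\le a_t\le\max_s(p_s/x_s)\le S/\min x$. The slope bounds now follow from
$$\int_0^\infty\eta^{-3/2}\min(cS,\eta/S)\,d\eta=4\sqrt c.$$
They extend to the boundary by continuity.

(b) Let $v_\lambda(p)=SV_\lambda(x,p/S)$. This is the maximum of the linear functions
$$\ell_a(p)=2\langle a,p\rangle-S\Big(1+\sum_tx_ta_t^2\Big)$$
over vectors $a$ feasible at level $\lambda$. It is therefore convex in $p$ and nondecreasing in $\lambda$. Substituting $\eta=S^2\lambda$ gives $J=\int_0^{S^{-2}}v_\lambda\,d\omega(\lambda)$.

Fix $p_0>0$, and put $S_0=|p_0|$ and $\lambda_0=S_0^{-2}$. The signed integral of $d\omega$ from $\lambda_0$ to $S^{-2}$ is $S_0-S$. Monotonicity in $\lambda$ thus gives
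$$J(x,p)\ge\int_0^{\lambda_0}v_\lambda(p)\,d\omega+(S_0-S)v_{\lambda_0}(p).$$
If $a$ is the unique maximizer for $v_{\lambda_0}(p_0)$, then $v_{\lambda_0}(p)=\ell_a(p)+o(\|p-p_0\|)$. Consequently,
$$Q-S^2+J\ge\int_0^{\lambda_0}v_\lambda(p)\,d\omega+S_0\ell_a(p)+\sum_tx_t\Big(\frac{p_t}{x_t}-Sa_t\Big)^2-o(\|p-p_0\|^2),$$
with equality at $p_0$. The first three terms on the right are convex. The convexity criterion of Appendix A applies along every line in the open orthant, and continuity handles the boundary.

(c) Let
$$J_\infty(p)=\int_0^\infty V_\eta(\mu,p)\,d\omega=\int_0^\infty v_\lambda(p)\,d\omega.$$
This function is convex and homogeneous of degree one. It is Lipschitz by the computation in (a). It therefore has a subgradient $z^*$ at $p^*$, and $J_\infty(p)\ge\langle p,z^*\rangle$ with equality at $p^*$.

By (8) and $\int_1^\infty d\omega=1$, we have $J_\infty\le Q-S^2+J$ and $J_\infty(\mu)=0$. It remains to show that $J_\infty(p^*)\ge2\Gamma$. Since $\int_0^\infty\min(\varphi,\eta)\,d\omega(\eta)=2\sqrt\varphi$, it suffices to prove
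$$V_\eta(\mu,p^*)\ge\int_0^{m_*}\min(\varphi(m),\eta)\,dm.\tag{9}$$

If $\varphi\le\eta$ everywhere, then $a=\tau$ is feasible and (6) gives (9). Otherwise let $m=\sup\{m':\varphi(m')>\eta\}$, and set
$$u=u(m),\qquad l=\sqrt{u^2-\eta},\qquad a=\mathrm{clip}(\tau;l,u).$$
Here $l=l(m)$, except possibly when $m=\Pr[\tau=0]$. In that case the zero type has just been emptied, and $l$ is at most the smallest positive effect.

In both cases $p_t^*=x_t^ma_t$ for all $t$. Moreover, $a_t=u$ on types that have grown, and $a_t=l$ on types that have shrunk. Thus
$$2\langle a,p^*\rangle-\sum_t\mu_ta_t^2=\sum_tx_t^ma_t^2+\sum_t(x_t^m-\mu_t)a_t^2=Q(x^m,p^*)+\eta m.$$
Together with (6), this gives (9). ∎

#### D.3.2 The Quadratic Game

Fix $s\in(0,1)$. Choose $R\ge12/s$ so that $Z:=2R+4>\max_t|z_t^*|$. Put
$$\delta=(R+3)^{-2},\qquad z^\circ=(1-\delta)z^*,\qquad\tilde x=(1-\delta)x+\delta\mu.$$
For any profile $x$ and $p\ge0$, define
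$$F(x,p)=(1-\delta)\big[J(\tilde x,p)-S^2+(S-R)_+^2\big].$$
Extend this to all $p$ by $F(x,p)=F(x,p_+)+Z|p_-|$, where $p_+$ and $p_-$ are the positive and negative parts. Then $F$ is 1-Lipschitz in $x$ and Lipschitz in $p$, with slopes in $p$ at least $-Z$.

For $x>0$, the function $Q(x,\cdot)+F(x,\cdot)$ is convex on the orthant. This follows from Lemma 10(b) and $(1-\delta)/\tilde x_t\le1/x_t$. It is also convex on all of $\mathbb R^T$, because it equals
$$\big[Q(x,p_+)+F(x,p_+)+Z|p_+|\big]+Q(x,p_-)-Z\sum_tp_t,$$
and the bracket is a convex, nondecreasing function of $p_+$. Lemma 10(c) and the choice of $Z$ give
$$Q(\mu,p)+F(\mu,p)\ge\langle p,z^\circ\rangle\quad\text{for all }p.\tag{10}$$

Write $xv$ for the entrywise product, and define
$$f(x,y)=\inf_{v\in\mathbb R^T}\Big\{\sum_tx_tv_t^2+F(x,\,y/2+xv)\Big\}.$$
Since $F$ is Lipschitz, $v$ may be restricted to a fixed box. Hence $f$ is continuous, and it is Lipschitz in $y$ with slopes at least $-Z/2$.

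**Lemma 11.**

*(a) We have $f(x,xz)\le\sum_tx_tz_t^2/4$, with equality at $(x,z)=(\mu,z^\circ)$.*

*(b) If $z\ge-Z$ entrywise and $s\le\langle x,z\rangle\le2s$, then $f(x,xz)\le-1$.*

*(c) Let $0<h\le x_t$ and $w\in\mathbb R$. Put $x'=x-he_t+he_{t'}$ and $y'=y-hwe_t+hw'e_{t'}$. Then*
$$\max_{w'}\big\{f(x',y')-hw'^2/4\big\}\ge f(x,y)-h-hw^2/4.$$

*Proof.* (a) Take $v=-z/2$. For equality, let $p=\mu z^\circ/2+\mu v$. The objective then equals
$$Q(\mu,p)+F(\mu,p)-\langle p,z^\circ\rangle+\sum_t\mu_t(z_t^\circ)^2/4,$$
and (10) applies.

(b) Take $v\equiv R+2$. Then $p=x(z+Z)/2\ge0$ and $R+2+s/2\le S\le R+3$. The objective is at most
$$(R+2)^2+1-S^2+\delta S^2+9\le11-s(R+2)\le-1.$$

(c) The Lipschitz bound confines a maximizing $w'$ to a fixed interval. By continuity, we may therefore assume $x,x'>0$. The left side is
$$\max_{w'}\inf_p\Big\{\sum_i\frac{(p_i-y_i'/2)^2}{x_i'}+F(x',p)-\frac{hw'^2}4\Big\}.$$
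The expression is convex in $p$ and a strictly concave quadratic in $w'$. The minimax fact in Appendix A lets us exchange the two operations.

We use the inequality $(\alpha+\beta)^2/(c+h)\le\alpha^2/c+\beta^2/h$, which is an equality at $\beta=h\alpha/c$. It gives
$$\max_{w'}\Big\{\frac{(p_{t'}-y'_{t'}/2)^2}{x_{t'}+h}-\frac{hw'^2}4\Big\}=\frac{(p_{t'}-y_{t'}/2)^2}{x_{t'}}$$
and
$$\frac{(p_t-y'_t/2)^2}{x_t-h}\ge\frac{(p_t-y_t/2)^2}{x_t}-\frac{hw^2}4.$$
Combining these with $F(x',p)\ge F(x,p)-h$ proves the claim. ∎

#### D.3.3 A Winning Strategy

Say that $(x,r,b)$ lies *below* $(x,\tilde r,\tilde b)$ if $r\le\tilde r$ and $b\ge\tilde b$.

**Lemma 12.** *Let $K$ be a budget cap, let $\mathcal S\subseteq K\times[0,\infty)$, and let $h_0>0$. Suppose that every challenge of mass at most $h_0$ at a position in $\mathcal S$ has a response leading below some position in $\mathcal S$. Then every position in $\mathcal S$ is winning.*

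*Proof.* Let the real position lie below a virtual position in $\mathcal S$, and consider a challenge of mass at most $h_0$.

The virtual row $t$ is the image of the real row under a channel that turns action 0 into action 1 with some probability. Apply this channel to the challenge, and answer the resulting virtual challenge. The real row $t'$ is the image of the virtual row under a channel that turns action 1 into action 0 with some probability. Apply that channel to the virtual response.

By data processing for KL divergence, the real JS income is at least the virtual income, and the real JS cost is at most the virtual cost. The real rates remain no larger than the virtual rates. The new real position therefore lies below $\mathcal S$.

Split a larger challenge into equal pieces, answer them in turn, and respond with the sum of the answers. By (2) and the superadditivity of $H$, this gives the same table with at least as much credit. So the positions below $\mathcal S$ form an invariant set. ∎

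We play with privacy parameter $(1+s)\varepsilon$ and budget $\kappa-s\theta$. Put $\kappa_0=\kappa-3s\theta$, and write rates as $r=\kappa_0+\theta z$. The budget constraint is then $\langle x,z\rangle\le2s$. We show that the rates $r^\circ=\kappa_0+\theta z^\circ$ are winning at profile $\mu$ for all small $\varepsilon$.

Define
$$f^\circ(x,y)=\sum_t\big(y_tz_t^\circ/2-x_t(z_t^\circ)^2/4\big),\qquad g=f-f^\circ.$$
Let $\Lambda$ be a Lipschitz constant for $g$ in $y$, in the $\ell_1$ norm. Choose $\xi\in(0,1)$ so that $4\Lambda^2\xi\le s/2$, and so that $\xi|g|\le1/2$ whenever $\|y\|_1\le2Z+2$. Set
$$I=\sum_tx_t\mathrm{KL}(r_t\|r_t^\circ)-(1-\xi)\varepsilon\,g(x,xz),\qquad I_0=\sum_tx_t\mathrm{KL}(r_t\|\kappa_0).$$

Let $\psi(a)=\min_{a'}\{a'^2/4+\Lambda|a-a'|\}$. This function is quadratic on $[-2\Lambda,2\Lambda]$ and linear outside. As a function of $z_t$, the quantity $\mathrm{KL}(r_t\|r_t^\circ)/\varepsilon$ is convex, with minimum zero at $z_t^\circ$. Its second derivative tends to $1/2$ uniformly on bounded sets. Hence, for small $\varepsilon$ and every $r_t\in[0,1]$,
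$$\mathrm{KL}(r_t\|r_t^\circ)\ge(1-\xi)\varepsilon\,\psi(z_t-z_t^\circ).\tag{11}$$

We need four properties, each valid for small $\varepsilon$.

**(i) $I\ge0$, with equality at $(\mu,r^\circ)$.** Lemma 11(a) gives $g(x,xz)\le\sum_tx_t(z_t-z_t^\circ)^2/4$ and $g(\mu,\mu z^\circ)=0$. The Lipschitz bound improves the inequality to $g\le\sum_tx_t\psi(z_t-z_t^\circ)$. Now apply (11).

**(ii) Every challenge has a response that does not decrease $b-I$.** Let the challenge have mass $h$ and aid rate $\kappa_0+\theta w$. Subtract $f^\circ$ from Lemma 11(c), and use the Lipschitz bound to replace the square by $\psi$. This gives $w'$ with $|w'-z_{t'}^\circ|\le4\Lambda$ and
$$\Delta g\ge-h-h\psi(w-z_t^\circ)+h(w'-z_{t'}^\circ)^2/4.$$
Respond with aid rate $\kappa_0+\theta w'$, which lies in $[0,1]$. By (3), (5), and (11),
$$\Delta(b-I)\ge h\varepsilon\big[s-4\Lambda^2(\xi+o(1))\big]\ge0.$$

**(iii) Raising a coordinate $z_t<-Z$ to $-Z$ does not increase $I$.** In this range, convexity bounds the slope of the KL term by $-(1-o(1))\varepsilon x_t(Z+z_t^\circ)/2$. The slope of the other term is at most $(1-\xi)\varepsilon x_t(Z+z_t^\circ)/2$.

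**(iv) If $z\ge-Z$ and $s\le\langle x,z\rangle\le2s$, then $I\ge I_0$.** Here $\|xz\|_1\le2Z+2$. The difference $\mathrm{KL}(r_t\|r_t^\circ)-\mathrm{KL}(r_t\|\kappa_0)$ is affine in $z_t$. Expanding its two coefficients gives
$$I-I_0=\varepsilon\big(-f^\circ-(1-\xi)g+o(1)\big)=\varepsilon\big(-f+\xi g+o(1)\big).$$
This is nonnegative by Lemma 11(b) and the choice of $\xi$.

Now let $\mathcal S=\mathcal S_0\cup\mathcal S_1$, where
$$\mathcal S_0=\{\langle x,z\rangle\le2s,\ b\ge I_0\},\qquad\mathcal S_1=\{z\ge-Z,\ \langle x,z\rangle\le s,\ b\ge I\}.$$
By (i), credits in $\mathcal S$ are nonnegative. In $\mathcal S_0$, the administrator copies the challenge. This preserves total aid, and by (3) it stays in $\mathcal S_0$.

In $\mathcal S_1$, use the response from (ii), and then raise every $z_t<-Z$ to $-Z$. By (iii), we still have $b\ge I$. A challenge of mass $h$ changes $x$ by $O(h)$ and $xz$ by $O(h/\theta)$, including the raise. For sufficiently small $h_0$, we therefore still have $\langle x,z\rangle\le2s$. The raised position lies in $\mathcal S_1$ if $\langle x,z\rangle\le s$. Otherwise it lies in $\mathcal S_0$, by (iv).

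Lemma 12 now applies. Since $\langle\mu,z^\circ\rangle\le0$, the position $(\mu,r^\circ,0)$ lies in $\mathcal S_1$ and is winning. By Lemma 10(c) and $\delta\le s$, its value is
$$\langle p^*,r^\circ\rangle\ge\kappa\bar\tau+\theta\big(2(1-s)\Gamma-3s\big).$$

Theorem 4(b) implements this table. For large $N$, the mechanism is $(1+2s)\varepsilon$-JDP. Because of the margin $s\theta$, it never aids more than $\lfloor\kappa N\rfloor$ members of the unit. Replace $\varepsilon$ by $\varepsilon/(1+2s)$, let $\varepsilon\to0$, and then let $s\to0$. ∎

### D.4 Proof of Lemma 9

Given the public message, call a person *listed* if they would be aided for at least one of their possible types. Pure privacy gives the message the same null sets on all of the finitely many inputs. Almost every message therefore yields a feasible allocation on every input. Some input causes all listed people to be aided at once, so at most $k$ people are listed.

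The list is a function of the message. Hence $\Pr[i\text{ listed}\mid\tau_i]\le e^\varepsilon\Pr[i\text{ listed}]$. Only listed people are aided, so the expected value is at most
$$e^\varepsilon\sum_i\mathbb E[\tau_i]\Pr[i\text{ listed}].$$
The listing probabilities lie in $[0,1]$ and sum to at most $k$, so this is at most $e^\varepsilon NU$. ∎
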